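# ONE BANDWIDTH FOR THE LOCATION AND SIZE OF A PEAK

Claude

*Autonomous unpublished manuscript*

With a nonnegative kernel, the location and size of the peak of a regression function are estimated at the rates $n^{-2/7}$ and $n^{-2/5}$ by using two bandwidths of different orders. It is shown that a single data-dependent bandwidth attains both rates in probability, and the best limit distribution for the absolute error of the size is found. This distribution has tail index $\gamma/2$, where $\gamma$ is the persistence exponent of a Gaussian process determined by the kernel. In $p$th mean, one bandwidth attains both rates if $p<\gamma/2$ and cannot do so if $p>\gamma/2$. The trade-off between the two rate exponents is determined. In mean square, one bandwidth is not enough for the biweight, triweight or normal kernel, but it is enough for an explicit piecewise polynomial kernel. The results assume an equidistant design, errors with an exponential moment, a three times continuously differentiable curve with a nondegenerate peak, a smooth symmetric unimodal kernel, and bandwidths between $n^{-1+\lambda}$ and $n^{-\lambda}$ for a small $\lambda>0$.

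*Key words and phrases.* Kernel estimator, choice of bandwidths, size and location of peaks, efficiency, persistence exponent, nonparametric regression.

**1. Introduction.** The coordinates of a peak are usually reported together with a plot of the smoothed data, and one would like the reported point to be the peak of the plotted curve. We investigate how much accuracy this requirement costs. Consider the fixed design model

$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $d_{i-1}\le x_i\le d_i=i/n$, and the kernel estimate

$$\hat g(x,b)=\frac1b\sum_{i=1}^n\int_{d_{i-1}}^{d_i}K\Big(\frac{x-u}{b}\Big)\,du\;y_i\tag{1.2}$$

with a nonnegative kernel $K$. Let $g$ have its maximum at $\theta$, with size $M=g(\theta)$.

Müller (1989) locates the peak on a curve with bandwidth of order $n^{-1/7}$ and evaluates its size on a second curve, with bandwidth of order $n^{-1/5}$. The errors are of orders $n^{-2/7}$ and $n^{-2/5}$, and his functional limit theorem shows that the two optimal bandwidths may be replaced by consistent estimates. The resulting point is in general the peak of neither curve. For densities, Mokkadem, Pelletier and Thiam (2008) likewise conclude that a second bandwidth is necessary for both optimal rates. Grund and Hall (1995) study bandwidth choice under $L^p$ loss for the location alone. These results concern nonrandom bandwidths or consistent estimates of them.

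Is the second bandwidth still needed if the first may depend on the data in an arbitrary way? The answer depends on the loss and on the shape of the kernel. As $b$ increases from $n^{-1/5}$, the location of the peak of $\hat g(\cdot,b)$ moves back and forth across $\theta$. A bandwidth at which it meets a good pilot estimate gives both rates in probability. However, the first such bandwidth may be large, and then the peak is badly flattened. We show that no rule avoids this difficulty. There is a best limit distribution for the error of the size, it is attained, and it has a polynomial tail. We also determine how the two rates in $p$th mean must be traded against each other. The aim is to find what one curve of the family (1.2) can show, rather than to improve on the pilot estimates.

Following a peak across bandwidths is the idea of the mode tree of Minnotte and Scott (1993). Smoothed white noise with a parabolic drift, which is our limiting field, arises in work on critical bandwidths [Mammen, Marron and Fisher (1992) and Hall, Minnotte and Zhang (2004)]. Stationarity in the logarithm of the bandwidth is used by Armstrong and Kolesár (2018). Bandwidths that cancel the bias of a density estimate at a point were studied by Hazelton (1998) and Sain and Scott (2002); here it is the random error of one coordinate that is cancelled. For persistence exponents we refer to Dembo and Mukherjee (2015).

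Section 2 contains the definitions and Section 3 the main results, which are proved in Section 4. Specific kernels are discussed in Section 5.

**2. Stochastic processes connected with a single bandwidth.** Let $\mathscr K$ be the class of symmetric probability densities $K$ that are nonincreasing on $[0,\infty)$ and have an absolutely continuous derivative, with $K''$ of bounded variation and $\int e^{|v|}\,|dK''(v)|<\infty$. Then $|K^{(j)}(v)|\le Ce^{-|v|}$ for $j\le2$. Put $\mu_2=\int v^2K(v)\,dv$.

For an integer $m\ge3$ and $L,\kappa>0$, let $\mathscr G$ be the class of $g\in\mathscr C^m([0,1])$ with $|g^{(j)}|\le L$, $0\le j\le m$, such that for some $\theta\in[1/3,2/3]$,

$$g(x)\le g(\theta)-\kappa(x-\theta)^2,\qquad 0\le x\le1.$$

We write $a=-g''(\theta)$, so that $a\ge2\kappa$.

Fix $0<\lambda<1/7$, and let $\mathscr B_n=[n^{-1+\lambda},n^{-\lambda}]$ and $I=[1/4,3/4]$. Let $\hat M(b)$ be the maximum of $\hat g(\cdot,b)$ on $I$ and $\hat\theta(b)$ its smallest maximizer. A *bandwidth rule* is a sequence of statistics $\hat b$ with values in $\mathscr B_n$. Our lower bounds hold at a fixed $g$, so they also cover rules that use knowledge of $g$.

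Put $h=n^{-1/5}$. For $x\in I_n=(I-\theta)/h$ and $t\in T_n=\mathscr B_n/h$, define

$$G_n(x,t)=\frac{\hat g(\theta+hx,ht)-M}{h^2},\qquad X_n(t)=\frac{\hat\theta(ht)-\theta}{h},\qquad Y_n(t)=\frac{\hat M(ht)-M}{h^2}.$$

With a two-sided standard Brownian motion $W$, the limiting field is

$$G(x,t)=-\frac a2(x^2+\mu_2t^2)+Z(x,t),\qquad Z(x,t)=\frac\sigma t\int K\Big(\frac{x-u}t\Big)\,dW(u),\tag{2.1}$$

where $\sigma^2$ is the error variance. Primes and superscripts on fields denote derivatives in $x$. Let $Y(t)=\max_xG(x,t)$ and

$$\mathscr T=\{t>0:G(0,t)=Y(t)\},\qquad \Lambda=\inf_{t\in\mathscr T}|Y(t)|.\tag{2.2}$$

Thus $\Lambda$ is the smallest error in size among the bandwidths that give the correct location. By Brownian scaling, the distribution of $\Lambda/(a\sigma^4)^{1/5}$ depends only on $K$.

The process

$$\xi(\tau)=\frac{e^{3\tau/2}Z'(0,e^\tau)}{\sigma\|K'\|_2}$$

is centred, stationary and Gaussian, with variance 1 and correlation

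$$\rho(\tau)=e^{-|\tau|/2}\,\|K'\|_2^{-2}\int K'(v)K'(ve^{-|\tau|})\,dv\ \ge0.\tag{2.3}$$

It is the limiting process for the location in Müller (1989), standardized and indexed by the logarithm of the bandwidth. Its *persistence exponent* is

$$\gamma=-\lim_{T\to\infty}T^{-1}\log P(\xi>0\text{ on }[0,T]).\tag{2.4}$$

By Lemma 5 the limit exists and $0<\gamma<\infty$.

We now define our bandwidth rule. Given pilot estimates $\tilde\theta,\tilde M$ and $0<r\le2/35$, let $\hat b_r$ minimize $|\hat M(b)-\tilde M|$, to within $1/n$, over

$$\{b\in\mathscr B_n:\hat\theta(b)=\tilde\theta\}\cup\{hn^r\}.\tag{2.5}$$

A universally measurable choice exists by the measurable selection theorem. The bandwidth $hn^r$ is a fallback, and it equals $n^{-1/7}$ when $r=2/35$.

The *standard pilots* are the location and size of the peak on $I$ of an estimate (1.2) with bandwidth $n^{-1/(2m+1)}$ and a smooth compactly supported kernel of order $m$. Their rates have the usual exponents

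$$\alpha_m=\frac{m-1}{2m+1}\ge\frac27,\qquad \beta_m=\frac m{2m+1}>\frac25.$$

**3. A limit theorem and the attainable rates.** All results use the following conditions.

ASSUMPTION A. $K\in\mathscr K$ and $g\in\mathscr G$. The errors are i.i.d. with a fixed distribution having mean 0, variance $\sigma^2>0$ and $E\exp(c|\varepsilon_1|)<\infty$ for some $c>0$.

THEOREM 1. *Under Assumption* A, $0<\Lambda<\infty$ *almost surely, and*

$$P(\Lambda>y)=y^{-\gamma/2+o(1)}\quad\text{as }y\to\infty.\tag{3.1}$$

(i) *Every bandwidth rule with $\hat\theta(\hat b)-\theta=o_p(n^{-1/5})$ satisfies*

$$\liminf_{n\to\infty}P\big(n^{2/5}|\hat M(\hat b)-M|>y\big)\ge P(\Lambda>y),\qquad y>0.\tag{3.2}$$

*If in addition $\hat b/b_n\to_p1$ for a nonrandom sequence $b_n$, then $n^{2/5}|\hat M(\hat b)-M|\to_p\infty$.*

(ii) *If $\tilde\theta-\theta=o_p(n^{-1/5})$ and $\tilde M-M=o_p(n^{-2/5})$, then*

$$P\big(\hat\theta(\hat b_r)=\tilde\theta\big)\to1,\qquad n^{2/5}|\hat M(\hat b_r)-M|\to_{\mathscr D}\Lambda.$$

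In (ii) one may take Müller's efficient estimate for $\tilde\theta$. The peak of the single curve $\hat g(\cdot,\hat b_r)$ then has his optimal limit distribution for the location, together with the rate $n^{-2/5}$ for the size. By (i), its error in size is asymptotically as small as possible, and no consistent estimate of a nonrandom bandwidth gives both rates.

Next, fix $p>0$. A rule *has the rates $(\alpha,\beta)$ in $p$th mean*, where $\alpha,\beta>0$, if

$$E|\hat\theta(\hat b)-\theta|^p=O(n^{-p\alpha}),\qquad E|\hat M(\hat b)-M|^p=O(n^{-p\beta}).$$

Define

$$\alpha^*=\frac27+\frac{2\gamma}{35p},\qquad \psi(\alpha)=\frac25-\frac{2(2p-\gamma)_+}{3p+2\gamma}\Big(\alpha-\frac15\Big).\tag{3.3}$$

THEOREM 2. *Let Assumption* A *hold.*

(i) *Let $\alpha\le\alpha_m$ and $\beta\le\beta_m$. Suppose that either $\alpha<1/5$, or $1/5\le\alpha<\alpha^*$ and $\beta<\psi(\alpha)$. Then some rule has the rates $(\alpha,\beta)$ in $p$th mean, uniformly on $\mathscr G$. If $p<\gamma/2$, the rule $\hat b_{2/35}$ with the standard pilots has the rates $(2/7,2/5)$, uniformly on $\mathscr G$.*

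(ii) *Suppose that a rule has the rates $(\alpha,\beta)$ in $p$th mean at some $g\in\mathscr G$. If $1/5<\alpha\le\alpha^*$, then $\beta\le\psi(\alpha)$. If $g'''(\theta)\ne0$, then $\alpha\le\alpha^*$.*

The set of attainable exponents is not convex. The size can be estimated as well as by its pilot while $\alpha<1/5$, but its exponent is at most $2/5$ as soon as $\alpha>1/5$. Formally setting $\gamma=0$ in (3.3) gives the segment from $(1/5,2/5)$ to $(2/7,2/7)$, which is the usual trade-off for nonrandom bandwidths.

COROLLARY. *Under Assumption* A, *one bandwidth attains both rates $n^{-2/7}$ and $n^{-2/5}$ in $p$th mean if $p<\gamma/2$. If $p>\gamma/2$, no rule does so at any $g\in\mathscr G$. For $p=2$ and $\alpha=2/7$, the supremum of the attainable exponents $\beta$ is*

$$\frac25-\frac{3(4-\gamma)_+}{35(3+\gamma)}.\tag{3.4}$$

PROOF. Apply Theorem 2 with $\alpha=2/7$, noting that $2/7\le\alpha_m$ and $2/7<\alpha^*$. □

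**4. Auxiliary results and proofs.** Assumption A is in force and $n$ is large. We write $\ell=\log n$, and $c,C$ denote positive constants that do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. Bounds are uniform on $\mathscr G$ unless $g$ is said to be fixed. Since $|\hat M(b)|\le\max|y_i|$, the complements of such events are negligible in all moment calculations.

LEMMA 1. *The data and $W$ can be constructed so that $G_n=D_n+Z+Q_n$ on $I_n\times T_n$, where w.o.p., throughout this set,*

$$|Q_n^{(j)}(x,t)|\le n^{-\lambda/3}t^{-j-1/2},\qquad j=0,1,2,\tag{4.1}$$

*and where $D_n$ is nonrandom and satisfies*

$$-C(x^2+t^2)\le D_n(x,t)\le-c(x^2+t^2),\tag{4.2}$$

$$|D_n'(0,t)|\le Cht^2,\qquad |D_n''(x,t)+a|\le Ch(|x|+t).\tag{4.3}$$

*For fixed $g$, $D_n^{(j)}\to(G-Z)^{(j)}$ locally uniformly for $j\le2$, and uniformly on $T_n$,*

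$$D_n'(0,t)=ht^2\big(\tfrac12\mu_2g'''(\theta)+o(1)\big).\tag{4.4}$$

PROOF. Extend $g$ to a $\mathscr C^3$ function on $\mathbb R$ whose derivatives of orders 0 to 3 are bounded by $C$, and put

$$D_n(x,t)=h^{-2}\int K(v)\{g(\theta+hx-htv)-M\}\,dv.$$

The region $|htv|>1/4$ contributes less than any power of $1/n$, since $ht\le n^{-\lambda}$. Integrating $-L(u-\theta)^2/2\le g(u)-M\le-\kappa(u-\theta)^2$ therefore gives (4.2). The other assertions about $D_n$ follow from Taylor's formula, the symmetry of $K$ and dominated convergence.

Let $S(u)$ be the integral from 0 to $u$ of the function equal to $y_i$ on $(d_{i-1},d_i]$ and to 0 outside $[0,1]$. By Komlós, Major and Tusnády (1976), the first $n$ partial sums of the errors can be coupled with a Brownian motion of variance $\sigma^2$ so that the maximal distance exceeds $C\ell+z$ with probability at most $Ce^{-cz}$. Hence, for a two-sided standard Brownian motion $W_0$, the function

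$$\Delta(u)=S(u)-\int_0^ug-\sigma n^{-1/2}W_0(u)$$

is w.o.p. bounded by $\ell^2/n$ on $[0,1]$ and by $C(1+|u|)$ on $\mathbb R$. Set $W(u)=h^{-1/2}\{W_0(\theta+hu)-W_0(\theta)\}$. Integration by parts gives

$$Q_n^{(j)}(x,t)=h^{-3}t^{-j-1}\int\Delta(\theta+hx-htv)\,dK^{(j)}(v)=O(\ell^2n^{-2/5}t^{-j-1}).$$

This implies (4.1), because $t\ge n^{-4/5+\lambda}$. □

The field $G$ has a decomposition of the same kind on $\mathbb R\times(0,\infty)$, with $Q=0$, $D'(0,t)=0$ and $D''=-a$.

LEMMA 2. *Let $\Xi=1+\sup_u|W(u)|/(1+|u|)$. Then $P(\Xi>1+z)\le4e^{-2z^2}$, and for all $x$ and $t>0$,*

$$|Z^{(j)}(x,t)|\le C\Xi\,t^{-j-1}(1+t+|x|),\qquad j=0,1,2.\tag{4.5}$$

*The paths of $\xi$ are continuously differentiable. W.o.p., throughout $I_n\times T_n$,*

$$|Z^{(j)}(x,t)|\le\ell\,t^{-j-1/2}\quad(j=0,1,2),\qquad |t\,\partial_tZ(x,t)|\le\ell\,t^{-1/2}.\tag{4.6}$$

PROOF. A Brownian motion crosses the line $z+zu$, $u\ge0$, with probability $e^{-2z^2}$. This gives the tail bound. The formula

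$$Z^{(j)}(x,t)=\sigma t^{-j-1}\int W(x-tv)\,dK^{(j)}(v)$$

gives (4.5). For $j=0,1$, the field $t\,\partial_tZ^{(j)}$ has the same representation with $K$ replaced by $-(vK)'$. It is therefore continuous and obeys the same bound.

By stationarity and scaling, on a box $|x-x_0|\le t_0$, $t_0\le t\le2t_0$, the bounds (4.6) hold with a copy of $C\Xi$ in place of $\ell$. Polynomially many such boxes cover $I_n\times T_n$. □

We next describe the peak for large and for small bandwidths.

LEMMA 3. *Suppose that* (4.1) *holds. For $t\in T_n$ with $t\ge1$,*

$$|Y_n(t)|\le C(t+\Xi)^2.\tag{4.7}$$

*There is $C_0\ge1$ such that for $t\in T_n$ with $t\ge C_0\Xi$, the maximizer of $G_n(\cdot,t)$ is unique and continuous in $t$, and*

$$Y_n(t)\le-ct^2,\qquad X_n(t)=G_n'(0,t)/a_n(t),\quad\text{where }\kappa\le a_n(t)\le C.\tag{4.8}$$

*The same assertions hold for $G$, without the restriction $t\in T_n$.*

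PROOF. By (4.1), (4.2) and (4.5), for $t\ge1$,

$$G_n(x,t)\le-c(x^2+t^2)+C\Xi^2,\qquad G_n(0,t)\ge-C(t^2+\Xi).$$

These inequalities give the bounds on $Y_n$. For $t\ge\Xi$ they also confine all maximizers to an interval $|x|<C_1t$, which lies in $I_n$. On this interval, $|G_n''+a|\le Cn^{-\lambda}+C\Xi t^{-2}$. This is at most $\kappa$ if $t\ge C_0\Xi$ and $C_0$ is large. Strict concavity gives uniqueness, and hence continuity, of the maximizer. The formula for $X_n$ is the mean value theorem. □

In particular, with $R=n^{2/35}$ we have w.o.p. $|X_n(R)|\le CR^{-3/2}(1+|\xi(\log R)|)$ and $|G_n(X_n(R),1)|\le C\Xi$. So the two bandwidths $n^{-1/7}$ and $n^{-1/5}$ give both rates in every $p$th mean, in contrast to the Corollary.

Let $s(t)=\sigma\|K\|_2t^{-1/2}$ be the standard deviation of $Z(x,t)$.

LEMMA 4. (i) *Let $0<\epsilon\le1/2$. W.o.p., for all $t\in T_n$ with $t\le n^{-\epsilon}$,*

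$$\max_{|x|\le1}Z(x,t)\ge s(t)\{2\log(1/t)-\epsilon\ell/2\}^{1/2}.\tag{4.9}$$

(ii) *As $\delta\to0$, outside an event determined by $W$ whose probability is $O(\delta^q)$ for every $q$, we have $Y(t)\ge t^{-1/2}$ for all $t\le\delta$. Outside the same event,* (4.1) *implies $Y_n(t)\ge t^{-1/2}$ for all $t\le\delta$ in $T_n$.*

PROOF. Fix $t$ and choose at least $1/(t\ell^2)$ points of $[-1,1]$ with spacing $2t\ell^2$. Truncating $K$ to $[-\ell^2,\ell^2]$ changes the values of $Z/s(t)$ at these points by less than 1, w.o.p. It makes them independent normal variables with variance $1-o(1)$. Each exceeds $\{2\log(1/t)-\epsilon\ell/4\}^{1/2}$ with probability $tn^{\epsilon/8+o(1)}$. The probability that none does is at most $\exp(-n^{\epsilon/8+o(1)})$.

Apply this on a grid of mesh $\ell^{-2}$ in $\log t$ and interpolate by (4.6). The total loss in $Z/s(t)$ is $O(1)$, whereas the two square roots differ by at least $c\ell^{1/2}$. This proves (i).

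For (ii), apply (i) with $\epsilon=1/2$ and the same $W$ to every integer $n\ge\lfloor\delta^{-2}\rfloor$, and sum the exceptional probabilities. This gives $\max_{|x|\le1}Z(x,t)\ge2t^{-1/2}$ for all $t\le\delta$. Now use (4.1) and (4.2). □

The next lemma is of a known type [compare Dembo and Mukherjee (2015)]. We include a proof for our class of kernels.

LEMMA 5. *The limit* (2.4) *exists and $0<\gamma<\infty$. For every $\eta>0$ there is $z>0$ such that, for large $T$,*

$$e^{-(\gamma+\eta)T}\le P(\xi>z\text{ on }[0,T])\le P(\xi>-z\text{ on }[0,T])\le e^{-(\gamma-\eta)T}.$$

PROOF. By Slepian's (1962) inequality, increasing the correlations of a standardized Gaussian process increases its probability of staying positive. Since $\rho\ge0$, the probability in (2.4) is supermultiplicative in $T$. It is positive by continuity of the paths. Thus the limit exists and is finite.

Since $\rho(\tau)\le Ce^{-|\tau|/2}$, there is $d$ such that the covariance matrix of $\xi(d),\dots,\xi(Nd)$ has its eigenvalues in $[3/4,5/4]$ for all $N$. The density of this vector is then at most $(5/3)^{N/2}$ times that of $N$ independent $\mathscr N(0,5/4)$ variables. All its coordinates are positive with probability at most $(5/12)^{N/2}$, so $\gamma>0$.

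We use the following consequence of the Cameron–Martin formula, due to Aurzada and Dereich (2013). If a drift with derivative $f$ is added to $W$, the quantity $(-2\log P(A))^{1/2}$ changes by at most $\|f\|_2$, for every event $A$ of positive probability. Choose $0<v_1<v_2$ with $K(v_1)>K(v_2)$, and let

$$f(u)=\operatorname{sgn}(u)|u|^{-1/2}\,1\{v_1\le|u|\le v_2e^T\}.$$

Then $\|f\|_2^2=2T+O(1)$, and on $[0,T]$ the drift raises $\xi$ by at least $2\|K'\|_2^{-1}\int_{v_1}^{v_2}|K'(v)|v^{-1/2}dv>0$. Using multiples of $f$, we see that

$$z\mapsto\{-T^{-1}\log P(\xi>z\text{ on }[0,T])\}^{1/2}$$

is Lipschitz continuous, uniformly in $T\ge1$. The assertion follows. □

LEMMA 6. *For every $q>0$, the standard pilots satisfy $E|\tilde\theta-\theta|^q=O(n^{-q\alpha_m})$ and $E|\tilde M-M|^q=O(n^{-q\beta_m})$.*

PROOF. Let $\tilde g$ be the pilot curve. The proofs of (4.1) and (4.6) do not use positivity of the kernel and allow any $\lambda>0$. Hence, w.o.p., $\tilde g-g$ and $\tilde g''-g''$ are uniformly $o(1)$ on $I$. Then $\tilde\theta-\theta=o(1)$ and $\tilde g''\le-\kappa$ near $\theta$, so that

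$$|\tilde\theta-\theta|\le|\tilde g'(\theta)|/\kappa,\qquad 0\le\tilde M-\tilde g(\theta)\le\tilde g'(\theta)^2/\kappa.$$

By Taylor's formula and Rosenthal's inequality, $\tilde g'(\theta)$ and $\tilde g(\theta)-M$ have $q$th absolute moments $O(n^{-q\alpha_m})$ and $O(n^{-q\beta_m})$. Finally, $2\alpha_m\ge\beta_m$. □

LEMMA 7. *Let $0<r\le2/35$ and $R=n^r$. With the standard pilots,*

$$E|\hat\theta(\hat b_r)-\theta|^p\le Cn^{-p\alpha_m}+h^pR^{-3p/2-\gamma+o(1)},\tag{4.10}$$

$$E|\hat M(\hat b_r)-M|^p\le h^{2p}R^{(2p-\gamma)_++o(1)}.\tag{4.11}$$

*If $2p<\gamma$, the right side of* (4.11) *can be replaced by $Ch^{2p}$.*

PROOF. Put $\tilde x=(\tilde\theta-\theta)/h$ and $t_1=R\wedge\inf\{t\ge1:X_n(t)=\tilde x\}$. We first show that, for every $\eta>0$,

$$P(t_1>y)\le Cy^{-\gamma+\eta},\qquad1\le y\le R.\tag{4.12}$$

We may assume that $y$ is large. Let $\epsilon>0$ be small and $J=[y^\epsilon,y^{1-\epsilon}]$. By Lemma 6, $E|\tilde x|^q\le Cn^{-3q/35}\le Cy^{-3q/2}$. Thus, except with probability $O(y^{-q})$ for every $q$, we have (4.1), $C_0\Xi\le y^\epsilon$ and $|\tilde x|\le y^{-3/2+\epsilon}$. Since $hy^{7/2}\le1$, it follows from (4.3) that, uniformly on $J$ as $y\to\infty$,

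$$t^{3/2}G_n'(0,t)=\sigma\|K'\|_2\,\xi(\log t)+o(1),\qquad t^{3/2}\tilde x=o(1).$$

Fix $z>0$. If $\xi(\log t)$ reaches both $z$ and $-z$ on $J$, then by Lemma 3 the continuous function $X_n-\tilde x$ changes sign on $J$, and so $t_1\le y$. Lemma 5 gives (4.12) on choosing $z$ and $\epsilon$ small.

Let $\hat t=\hat b_r/h$. W.o.p. $|\tilde M-M|\le h^2$. The set (2.5) contains bandwidths $ht$ with $t\ge1$ and $t$ arbitrarily close to $t_1$. By (4.7), therefore, w.o.p.

$$|Y_n(\hat t)|\le C(t_1+\Xi)^2.\tag{4.13}$$

Integrating (4.12) gives both bounds for the size.

The location equals $\tilde\theta$ unless $\hat t=R$. W.o.p. we have $\Xi\le\ell$, and by (4.3), (4.6) and (4.8),

$$|Y_n(R)|\ge cR^2,\qquad|X_n(R)|\le C\ell R^{-3/2}.$$

By (4.13), $\hat t=R$ then forces $t_1\ge cR$, which has probability at most $R^{-\gamma+o(1)}$. This proves (4.10). □

For the lower bounds we must keep the peak away from $\theta$ at all bandwidths up to $hR$ simultaneously. Bandwidths above $h$ are controlled by the sign of $\xi$. At bandwidths well below $h$ there may be local peaks at $\theta$, and we show that they are lower than other peaks even on the rare event that $\xi$ keeps its sign.

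LEMMA 8. *Fix $g$ and $\eta>0$, and let $R=n^r$.*

(i) *Let $0<r<2/35$. With probability at least $R^{-\gamma}n^{-\eta}$, there is no $t\le R$ in $T_n$ for which $G_n(\cdot,t)$ has a maximizer in $|x|\le R^{-3/2}n^{-\eta}$. The same is true of $G$.*

(ii) *If $r=2/35$ and $g'''(\theta)\ne0$, the assertion for $G_n$ holds without the restriction $t\le R$.*

PROOF. Let $\epsilon>0$ be small and put

$$\delta=R^{-3/2}n^{-3\epsilon},\qquad w=n^{-2\epsilon},\qquad J=[n^{-\epsilon},Rn^\epsilon]\subset T_n.$$

In case (i) take $r+\epsilon<2/35$. In case (ii) suppose that $g'''(\theta)>0$; otherwise reverse the signs in Step 1. Let $\mathscr F$ be generated by the integrals $\int f\,dW$ with $f$ odd and zero on $[-w,w]$.

*Step 1: $t\ge n^{-\epsilon}$.* Since $K'$ is odd, $\xi_0=E(\xi\mid\mathscr F)$ is obtained by deleting $[-w,w]$ from the stochastic integral for $\xi$. Integration by parts, with $|K'(v)|\le C|v|$ and $|K''|\le C$, gives

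$$|\xi(\log t)-\xi_0(\log t)|\le Cwt^{-3/2}\max_{|u|\le w}|W(u)|.$$

W.o.p. this is at most $C\ell n^{-3\epsilon/2}$ on $J$. By Lemma 5 there is $z>0$ such that the event

$$A=\{\xi_0(\log t)>z\text{ for all }t\in J\}\in\mathscr F$$

has probability at least $\frac12(Rn^{2\epsilon})^{-\gamma-\epsilon}$.

On $J$ we have $t^{3/2}D_n'(0,t)\ge-o(1)$, by (4.3) in case (i) and by (4.4) in case (ii). Hence, on the intersection of $A$ with an event that holds w.o.p.,

$$G_n'(0,t)\ge ct^{-3/2},\qquad|G_n''(x,t)|\le C+2\ell t^{-5/2},\qquad t\in J.$$

Since $\delta t^{3/2}(C+2\ell t^{-5/2})\to0$ uniformly on $J$, the derivative $G_n'(\cdot,t)$ is positive on $[-\delta,\delta]$. In case (ii) this is also true for $t>Rn^\epsilon$. For such $t$ we have $ht^{7/2}\ge n^{7\epsilon/2}$, so (4.4) and (4.6) give $G_n'(0,t)\ge cht^2\ge cR^{-3/2}$, while $|G_n''|\le C$.

*Step 2: $t\le n^{-\epsilon}$.* For $|x|\le\delta$, the variable $E(Z(x,t)\mid\mathscr F)$ is the stochastic integral of

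$$\frac\sigma{2t}\Big\{K\Big(\frac{x-u}t\Big)-K\Big(\frac{x+u}t\Big)\Big\}1\{|u|>w\}.$$

By the symmetry of $K$ and the decay of $K'$, its standard deviation is at most

$$Cs(t)(\delta/t)e^{-w/(2t)}\le Cs(t)\delta/w\le Cs(t)n^{-\epsilon}.\tag{4.14}$$

The residual $Z-E(Z\mid\mathscr F)$ is independent of $\mathscr F$ and has standard deviation at most $s(t)$.

Take a grid of mesh $\ell^{-2}$ in $\log t$ and, for each of its $O(\ell^3)$ values, a grid of mesh $t\ell^{-2}$ in $[-\delta,\delta]$. The latter has $O(\ell^2n^{-\epsilon}/t)$ points. Put $z_t=\{2\log(1/t)-\epsilon\ell\}^{1/2}$, and let $A'$ be the event that the residual is at most $s(t)z_t$ at every grid point. Since $e^{-z_t^2/2}=tn^{\epsilon/2}$,

$$P(A')\ge1-O(\ell^5n^{-\epsilon/2}).$$

Moreover, $A'$ is independent of $A$. By (4.14) and (4.6), on the intersection of $A'$ with an event that holds w.o.p.,

$$\max_{|x|\le\delta}Z(x,t)\le s(t)(z_t+2)\quad\text{for all }t\le n^{-\epsilon}\text{ in }T_n.$$

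The lower bound (4.9) exceeds this by at least $c\ell^{1/2}s(t)$, while $|D_n+Q_n|\le s(t)$ on $|x|\le1$. So there is no maximizer in $[-\delta,\delta]$.

The conclusions of both steps hold together with probability at least $\frac14(Rn^{2\epsilon})^{-\gamma-\epsilon}$. It remains to choose $\epsilon$ small in terms of $\eta$. The proof of (i) applies unchanged to $G$. □

The last lemma uses the independence of the odd and even parts of the noise, which also underlies the asymptotic independence of location and size in Müller (1989).

LEMMA 9. *Almost surely, $\mathscr T$ is nonempty and the infimum in* (2.2) *is attained. Almost surely, at every $t\in\mathscr T$, the origin is the only maximizer of $G(\cdot,t)$, and*

$$Y(t)\ne0,\qquad G''(0,t)<0,\qquad\partial_tG'(0,t)\ne0.$$

PROOF. Since $\gamma>0$, the process $\xi$ has arbitrarily large zeros. By Lemma 3, $\mathscr T$ is nonempty. It is closed in $(0,\infty)$, and $|Y|$ is continuous and tends to infinity at both ends, by Lemmas 3 and 4. So the infimum is attained.

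Every point of $\mathscr T$ is a zero of $G'(0,\cdot)$. By Bulinskaya (1961), a process with continuously differentiable paths and bounded one-dimensional densities almost surely has only simple zeros. Thus the zeros of $G'(0,\cdot)$ are simple and countable. They are determined by the integrals $\int f\,dW$ with $f$ odd. We condition on these integrals and fix one zero $t$.

Because $K$ and $K''$ are even, $G(0,t)$ and $G''(0,t)$ have nondegenerate conditional normal distributions and are almost surely nonzero. Write $Z(x,t)=k(x/t)\zeta+Z_0(x)$, where $\zeta=Z(0,t)$ and $k=(K*K)/\|K\|_2^2$. Conditionally, $\zeta$ is normal and independent of $Z_0$. For $\delta>0$ we have $\sup_{|x|\ge\delta}k(x/t)<1$. Hence, for given $Z_0$,

$$\sup_{|x|\ge\delta}\{G(x,t)-G(0,t)\}$$

is strictly decreasing in $\zeta$, and it equals 0 with probability 0. Taking all rational $\delta$ excludes ties. □

PROOF OF THEOREM 1. Fix $g$. Lemma 9 gives $0<\Lambda<\infty$. We may realize the constructions of Lemma 1 for all $n$ with the same $W$, by making them conditionally independent given $W$. Almost surely, (4.1) then holds for all large $n$, and $G_n^{(j)}\to G^{(j)}$ locally uniformly for $j\le2$. By (4.2) and (4.5), the maximizers stay bounded when $t$ ranges over a compact subset of $(0,\infty)$. Together with Lemmas 3 and 4, this gives two facts, almost surely for all sequences $t_n\in T_n$:

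(a) If $t_n\to t\in(0,\infty)$, then $Y_n(t_n)\to Y(t)$. If also $X_n(t_n)\to0$, then $t\in\mathscr T$.

(b) If $t_n\to0$ or $t_n\to\infty$, then $|Y_n(t_n)|\to\infty$.

By passing to subsequences, we may treat the assumed convergences in probability as almost sure.

For (i), put $\hat t=\hat b/h$. Facts (a) and (b) give $\liminf|Y_n(\hat t)|\ge\Lambda$, and hence (3.2). If $\hat b/b_n\to1$ and $b_n/h$ had a limit point $t\in(0,\infty)$, this nonrandom $t$ would belong to $\mathscr T$ almost surely. That is impossible, since $P(G'(0,t)=0)=0$. Thus (b) gives the second assertion.

For (ii), let $t_0\in\mathscr T$ attain $\Lambda$, and let $\tilde x=(\tilde\theta-\theta)/h\to0$. By Lemma 9 there is a neighbourhood $U$ of 0 with the following properties, for all small $\delta$ and then all large $n$. For $|t-t_0|\le\delta$, the function $G_n(\cdot,t)$ is strictly concave on $U$ and has all its maximizers there. The two numbers $G_n'(\tilde x,t_0\pm\delta)$ have opposite signs.

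Hence there are $t_n\to t_0$ with $G_n'(\tilde x,t_n)=0$, and therefore $X_n(t_n)=\tilde x$. The bandwidth $ht_n$ belongs to (2.5) and $h^{-2}(\tilde M-M)\to0$, so

$$\limsup|Y_n(\hat b_r/h)|\le\Lambda.$$

By (b), the fallback is eventually not selected, so $\hat\theta(\hat b_r)=\tilde\theta$. The proof of (i) supplies the reverse inequality.

It remains to prove (3.1). Part (ii), Lemma 7 and Fatou's lemma give $E\Lambda^p<\infty$ for $p<\gamma/2$, which is the upper bound. For the lower bound apply Lemma 8(i) to $G$, with $R=n^{1/35}$. With probability at least $R^{-\gamma-o(1)}$, the set $\mathscr T$ misses $[n^{-4/5+\lambda},R]$. By Lemmas 3 and 4, w.o.p. $|Y(t)|\ge cR^2$ outside this interval. Thus $P(\Lambda\ge cR^2)\ge R^{-\gamma-o(1)}$. □

PROOF OF THEOREM 2. Put $r(\alpha)=(\alpha-1/5)/(3/2+\gamma/p)$. Then

$$r(\alpha^*)=2/35,\qquad\psi(\alpha)=2/5-(2-\gamma/p)_+\,r(\alpha).$$

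(i) For $1/5\le\alpha<\alpha^*$, apply Lemma 7 with $r$ slightly larger than $r(\alpha)$. The last assertion is Lemma 7 with $r=2/35$.

For $\alpha<1/5$, let $\epsilon>0$ be small and let $\hat b$ minimize $|\hat M(b)-\tilde M|$ over $[hn^{-\epsilon},hn^\epsilon]$, with the standard pilot $\tilde M$. By Lemmas 3, 4 and 6, w.o.p.

$$Y_n(n^\epsilon)<h^{-2}(\tilde M-M)<Y_n(n^{-\epsilon}).$$

Since $Y_n$ is continuous, $\hat M(\hat b)=\tilde M$ w.o.p. The inequality $G_n(X_n(t),t)\ge G_n(0,t)$, with (4.1), (4.2) and (4.6), gives

$$X_n(t)^2\le C(t^2+\ell t^{-1/2})\le Cn^{2\epsilon}$$

for $n^{-\epsilon}\le t\le n^\epsilon$. So this rule has the rates $(1/5-\epsilon,\beta_m)$.

(ii) Let $1/5<\alpha\le\alpha^*$. Theorem 1(i) and $\Lambda>0$ show that $\beta\le2/5$. Take $0<r<r(\alpha)$, $R=n^r$ and a small $\eta>0$. By Lemmas 8(i) and 3, with probability at least $\frac12R^{-\gamma}n^{-\eta}$, every $b\in\mathscr B_n$ satisfies

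$$|\hat\theta(b)-\theta|\ge hR^{-3/2}n^{-\eta}\qquad\text{or}\qquad|\hat M(b)-M|\ge ch^2R^2.$$

By Markov's inequality, the first alternative holds at $\hat b$ with probability $O(n^{-p\alpha+p\eta}h^{-p}R^{3p/2})$. Since $r<r(\alpha)$, this is $o(R^{-\gamma}n^{-\eta})$ for small $\eta$. Consequently,

$$E|\hat M(\hat b)-M|^p\ge ch^{2p}R^{2p-\gamma}n^{-\eta}.$$

Letting $\eta\downarrow0$ and then $r\uparrow r(\alpha)$ gives $\beta\le\psi(\alpha)$.

Finally, if $g'''(\theta)\ne0$, Lemma 8(ii) gives $E|\hat\theta(\hat b)-\theta|^p\ge n^{-p\alpha^*-(p+1)\eta}$ for every rule and every $\eta>0$. Hence $\alpha\le\alpha^*$. □

**5. Kernels for which one bandwidth suffices.** By the Corollary, the question in mean square is whether $\gamma$ is larger or smaller than 4. Both cases occur.

PROPOSITION. *Let $K\in\mathscr K$ and $\nu\ge1$.*

(i) *If $-K'(v)/v^\nu$ is nonincreasing on $(0,\infty)$, then $\gamma\le\nu+1/2$.*

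(ii) *If $-K'(v)$ is proportional to $v^\nu(1-v^{2\nu+1})_+$ on $(0,\infty)$, then $\gamma=(2\nu+1)/4$.*

PROOF. In case (i), $|K'(ve^{-\tau})|\ge e^{-\nu\tau}|K'(v)|$ for $\tau\ge0$. By (2.3), $\rho(\tau)\ge e^{-(\nu+1/2)|\tau|}$. The Ornstein–Uhlenbeck process with the latter correlation has persistence exponent $\nu+1/2$, by the reflection principle. Slepian's inequality gives (i).

In case (ii), $\xi(\log t)$ has the sign of

$$\int_0^t(t^{2\nu+1}-u^{2\nu+1})u^\nu\,d\{W(u)+W(-u)\}.$$

After the time change $s=t^{2\nu+1}$, this is a constant multiple of $\int_0^sB(u)\,du$ for a Brownian motion $B$. That integral stays positive for $1\le s\le S$ with probability $S^{-1/4+o(1)}$ [Sinai (1992); for this form see Aurzada and Dereich (2013)]. Take $S=e^{(2\nu+1)T}$. □

Part (i) with $\nu=1$ covers the kernels proportional to $(1-v^2)_+^\mu$, $\mu\ge2$, and with $\nu=2$ it covers the tricube kernel. Part (ii) with $\nu=8$ gives

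$$K(v)=\tfrac{15}{442}\big(17-26|v|^9+9v^{26}\big),\qquad|v|\le1.\tag{5.1}$$

For the normal kernel, (2.3) becomes $\rho(\tau)=(\cosh\tau)^{-3/2}$. Hence $\gamma$ is twice the persistence exponent of the three-dimensional heat equation started from white noise. Lemma 1.1 and Remark 1.2 of Dembo and Mukherjee (2015) give $\gamma\le3/4$. Table 1 collects the consequences.

TABLE 1
*Mean square performance of one bandwidth when the location has the rate $n^{-2/7}$.*

| Kernel | $\gamma$ | Exponent (3.4) for the size | Both rates attainable |
|---|---|---|---|
| Normal | $\le3/4$ | $\le57/175$ | no |
| Biweight, triweight | $\le3/2$ | $\le37/105$ | no |
| Tricube | $\le5/2$ | $\le29/77$ | no |
| (5.1) | $17/4$ | $2/5$ | yes |

For the kernels in the first two rows $\Lambda$ has infinite expectation, and one bandwidth is not enough even for mean absolute error. The boundary case $p=\gamma/2$ of the Corollary is not settled here. Kernels of higher order and the Epanechnikov kernel do not belong to $\mathscr K$ and are not covered.
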